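# A short proof of the classification of actual causes in fault trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caltais, Lopuhaä-Zwakenberg and Stoelinga classified the Halpern–Pearl actual causes of a system failure in a fault tree. Their central result describes causes under the original definition by paths to the top event. We give a short proof of it from the definitions: compare two evaluations of the tree, and walk down from the top, always to the earliest input that changes from 0 to 1. We also treat the other two definitions. For the updated definition, the stated classification fails for intermediate events. We prove a corrected classification, and recover the stated one for basic events and for tree-shaped fault trees.

**Keywords:** Fault trees · Actual causality · Path sensitization

## 1 Introduction

A pumping station drains a polder. Its two pumps run on mains power or on a shared battery, while its outlet valve runs on mains power only. Let $a$ and $b$ denote failure of the mains and of the battery. The failures of each pump, of both pumps, and of the station are then
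$$c_1=a\wedge b,\qquad c_2=a\wedge b,\qquad g=c_1\wedge c_2,\qquad r=a\vee g. \tag{1}$$
One night both power sources fail, and the polder floods. Which of these events caused the station to fail?

**Actual causality in fault trees.** The equations (1) form a fault tree (FT). Questions of this kind are made precise by the theory of actual causality of Halpern and Pearl [5, 6], which has an *original* (AC-o), an *updated* (AC-u) and a *modified* (AC-m) definition. Caltais, Lopuhaä-Zwakenberg and Stoelinga [1, Thms. 5–7] give a classification of the causes in an FT for each of them. The case of AC-o is the central one. It says that a cause is a single event with a path of failed events to the top, along which no AND-gate shares an input with an OR-gate.

**The existing proof.** The proof in [1] imports the theorem that AC-o causes are singletons, and uses monotonicity to bring the definition into a normal form. It then descends from the top event by induction. At each gate it enlarges the contingency and verifies the causality conditions again for a new effect. We know of no other proof.

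**Contributions.** Our proof for AC-o never changes the contingency. The definition supplies one evaluation of the FT in which the top event is 0, and one in which it is 1. We follow the nodes that rise from 0 to 1 downwards, always taking the earliest rising input in a topological order. An input shared by an AND-gate and an OR-gate on this walk would itself rise, and the walk would have taken it. The singleton theorem, the normal form and the monotonicity lemma are not needed, and the singleton property comes out as a consequence.

> In summary, this paper provides:
> 1. A short, self-contained proof of the full classification of AC-o (Thm. 1).
> 2. A counterexample to the classification of AC-u as stated in [1] (Ex. 2), a corrected classification (Thm. 2), and the stated one for basic events and for tree-shaped FTs (Cor. 1).
> 3. For completeness, the classification of AC-m, for arbitrary sets of events (Thm. 3).

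All proofs are in Appendix A. They use no results from the literature.

## 2 Fault trees

**Definition 1.** An *FT* $T=(V,E,\gamma)$ is a finite directed acyclic graph with a single sink $r$, the *top event*. The map $\gamma$ labels each source as a *basic event* (BE), and each other node as an AND-gate or an OR-gate.

The *inputs* $\mathit{Inp}(v)$ of a node $v$ are its predecessors. We call $T$ *tree-shaped* if every node has at most one successor. A *context* $\vec u$ gives each BE $v$ a value $u_v\in\{0,1\}$. Evaluating the gates then gives every node its *actual value* $\Phi(v)$, where 1 means failure. We fix $T$ and $\vec u$ throughout.

**Paths.** A *path* always means a directed path $\pi=(v_0,\dots,v_n)$ with $v_n=r$ and $n\ge 0$. It is

- *positive* if $\Phi(v_i)=1$ for all $i\geq 0$;
- *unmixed* if, for all $i,j>0$, $\mathit{Inp}(v_i)\cap\mathit{Inp}(v_j)\ne\varnothing$ implies $\gamma(v_i)=\gamma(v_j)$.

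For $i>0$, the *side inputs* of $v_i$ are its inputs other than $v_{i-1}$. We write $D_\pi$ for the set of side inputs of the OR-gates among $v_1,\dots,v_n$.

## 3 Fault trees as causal models

The causal model of $T$ [1, Def. 6] has an endogenous variable $X_v$ for each node $v$. Its equation is $X_v=u_v$ at a BE, and the conjunction or disjunction of the inputs at a gate. We identify $X_v$ with $v$, and write $X_C$ for the variables of a set $C\subseteq V$.

**Interventions.** An *intervention* $\sigma$ *fixes* some nodes, replacing their equations by constants. The other nodes are *free*. By acyclicity the new equations have a unique solution, denoted $\Phi[\sigma]\colon V\to\{0,1\}$. We write $A\leftarrow f$ for fixing each $v\in A$ to $f(v)$. In particular, $A\leftarrow\Phi$ holds $A$ at its actual values.

## 4 Actual causality

We state the definitions of [5, Def. 2.2.1] for the effect $X_r=1$. For a candidate cause $X_C=\vec x$, condition AC1 says that $\Phi(r)=1$ and that $\vec x$ is the restriction of $\Phi$ to $C$. A candidate is therefore determined by the set $C$.

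**Definition 2.** A set $C\subseteq V$ is a *weak cause* if $\Phi(r)=1$ and there are a set $W\subseteq V\setminus C$, values $w$ for $W$ and values $x'$ for $C$ such that
$$\Phi[C\leftarrow x',\,W\leftarrow w](r)=0 \tag{a}$$
and the following holds, according to the definition in use.

- **AC-o:** for all $Z'\subseteq V\setminus(C\cup W)$,
$$\Phi[C\leftarrow\Phi,\,W\leftarrow w,\,Z'\leftarrow\Phi](r)=1. \tag{b-o}$$
- **AC-u:** for all $Z'\subseteq V\setminus(C\cup W)$ and all $W'\subseteq W$,
$$\Phi[C\leftarrow\Phi,\,W'\leftarrow w,\,Z'\leftarrow\Phi](r)=1. \tag{b-u}$$
- **AC-m:** $w$ is the restriction of $\Phi$ to $W$.

A *cause* is an inclusion-minimal weak cause. We say that $X_C=\vec x$ *satisfies* the definition for $X_r=1$ if $C$ is a cause and $\vec x$ lists its actual values.

Minimality is handled in the same way in all three proofs:

**(M)** If every member of a family $\mathcal F$ is a weak cause, and every weak cause contains a member of $\mathcal F$, then the causes are exactly the minimal members of $\mathcal F$.

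## 5 Actual causality in fault trees

### 5.1 AC-o in FTs

The following is [1, Thm. 5].

**Theorem 1 (Classification of AC-o).** *$X_C=\vec x$ satisfies AC-o for $X_r=1$ if and only if:*

1. *$C=\{v\}$ for some node $v$, and $\vec x=1$;*
2. *some positive unmixed path starts at $v$.*

*Example 1.* Take the FT (1) with $u_a=u_b=1$, so that all actual values are 1. Changing $a$ from 0 to 1 makes $a,c_1,c_2,g,r$ rise. An arbitrary walk down from $r$ through these nodes could give the path $(a,c_1,g,r)$. This path is mixed, because $c_1$ and $r$ share the input $a$. However, $a$ precedes $g$ in every topological order, so our rule gives the unmixed path $(a,r)$. Every path from $b$ is mixed, so the battery failure is not a cause.

### 5.2 AC-u in FTs

Theorem 6 of [1] asserts that $X_C=\vec x$ satisfies AC-u for $X_r=1$ exactly when:

**(U)** $C=\{v\}$, $\vec x=1$, and some positive unmixed path $\pi$ from $v$ has $\Phi[D_\pi\leftarrow0](r)=1$.

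If $C$ contains gates, (U) need not hold. The following is Halpern's voting example [4, Ex. 3.4], written as an FT.

*Example 2.* Take (1) with $u_a=u_b=1$ again. Both $\{g\}$ and $\{c_1,c_2\}$ are weak causes under AC-u, with $W=\{a\}$, $w=0$ and $x'=0$. Indeed, $a=g=0$ in (a), while $g=r=1$ in every instance of (b-u). The empty set is never a weak cause, so $\{g\}$ is a cause. But its only path $\pi=(g,r)$ has $D_\pi=\{a\}$, and $\Phi[a\leftarrow0](r)=0$. Thus the path condition in (U) fails.

The singleton condition fails too. Suppose that $\{c_1\}$ were a weak cause. Then $r\notin W$, since otherwise (a) and (b-u) conflict. So (a) forces $a\in W$ and $w(a)=0$. But $\Phi[c_1\leftarrow1,a\leftarrow0](r)=0$, which violates (b-u) for $W'=\{a\}$ and $Z'=\varnothing$. The same applies to $\{c_2\}$, so $\{c_1,c_2\}$ is a cause.

The repair is to keep the cause fixed to 1 while the side inputs are switched off.

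**Definition 3.** A path $\pi$ *certifies* $C$ if it is positive and unmixed, starts in $C$, and satisfies $D_\pi\cap C=\varnothing$ and $\Phi[C\leftarrow1,D_\pi\leftarrow0](r)=1$.

**Theorem 2 (Classification of AC-u).** *$X_C=\vec x$ satisfies AC-u for $X_r=1$ if and only if:*

1. *$\vec x=\vec 1$, and $\Phi=1$ on $C$;*
2. *$C$ is minimal among the sets certified by some path.*

**Corollary 1.** *Condition (U) is always sufficient for AC-u. It is also necessary if $C$ consists of BEs, or if $T$ is tree-shaped.*

### 5.3 AC-m in FTs

**Theorem 3 (Classification of AC-m).** *$X_C=\vec x$ satisfies AC-m for $X_r=1$ if and only if:*

1. *$\Phi(r)=1$, $\vec x=\vec1$, and $\Phi=1$ on $C$;*
2. *$C$ is minimal with $\Phi[C\leftarrow0](r)=0$.*

If $C$ consists of BEs, then $C\leftarrow 0$ just removes $C$ from the set of failed BEs, and we obtain [1, Thm. 7].

## 6 Related Work

The classifications are due to Caltais et al. [1], as is the contingency that we use for sufficiency in Theorem 1. We apply it to a shortest path, which ensures that it fixes no node of the path. Our simplification lies in the proof of necessity. For AC-u, [1] first replaces the members of a cause by BEs, in order to show that causes are singletons. Example 2 shows that this replacement does not preserve minimality. For AC-m we use essentially the monotonicity argument of [1] and claim no simplification. Du and Chen [2, Lemma S3] also observe that AC-m needs no contingency in monotone models.

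In general causal models, the singleton property of AC-o was proved by Eiter and Lukasiewicz [3] and independently by Hopkins (see [4]). Halpern [4] showed that it fails for AC-u, but survives when the candidate variables cannot be affected by other variables [4, Prop. 3.5]. This anticipates the singleton part of Corollary 1 for BEs.

Following the difference between two evaluations through a circuit, and giving side inputs neutral values, are classical ideas in circuit testing; see Roth [7]. Selecting gate inputs by a fixed order, and passing to a small subcircuit that determines the output, appear in work of Sparmann et al. [8] on delay faults. Our two path constructions are in the same spirit.

## 7 Conclusions

The classification of AC-o in FTs follows from a single downward walk through two fixed evaluations. For AC-u, one switches off as many nodes as possible and then walks upward. This second argument also identifies the correct statement for intermediate events, where causes can have several elements.

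## Appendix A: Proofs

Fix a linear order $<$ on $V$ in which every gate comes after its inputs.

### A.1 Proof of Theorem 1

By (M), the following two claims suffice.

**If a positive unmixed path starts at $v$, then $\{v\}$ is a weak cause.** Take a shortest such path. There is no edge $v_i\to v_j$ with $j>i+1$, because skipping nodes keeps a path positive and unmixed. By acyclicity, then, no side input lies on the path.

Let $W$ be the set of side inputs. Fix those of OR-gates to 0 and those of AND-gates to 1, which is consistent because the path is unmixed. Now every free $v_i$ with $i>0$ copies the value of $v_{i-1}$. So $v\leftarrow0$ gives (a). Likewise $v\leftarrow1$ gives (b-o), since any path node in $Z'$ is fixed to its actual value 1.

**Every weak cause $C$ contains the start of a positive unmixed path.** Take $W,w,x'$ from Definition 2, and let $Z'$ consist of the nodes outside $C\cup W$ with actual value 0. Put
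$$\alpha=\Phi[C\leftarrow x',\,W\leftarrow w],\qquad \beta=\Phi[C\leftarrow\Phi,\,W\leftarrow w,\,Z'\leftarrow0].$$
Say that a node $s$ *rises* if $\alpha(s)=0$ and $\beta(s)=1$. By (a) and (b-o), $r$ rises.

A rising node is not in $W$. It has actual value 1, since all nodes outside $W$ with actual value 0 are fixed to 0 in $\beta$. A rising node outside $C$ is therefore free in both evaluations. It is not a BE, as a free BE has the same value in both. Its equation shows:

- if it is an OR-gate, then all its inputs have $\alpha=0$, and some input has $\beta=1$;
- if it is an AND-gate, then all its inputs have $\beta=1$, and some input has $\alpha=0$.

In either case it has a rising input. Start at $r$ and, while the current node is outside $C$, move to its $<$-least rising input. Read backwards, this walk is a path $v_0<\dots<v_n=r$ with $v_0\in C$ and $v_1,\dots,v_n\notin C$. All its nodes rise, so it is positive.

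Suppose that $v_i$ and $v_j$, with $0<i<j$, have different types and share an input $s$. The OR-gate gives $\alpha(s)=0$ and the AND-gate gives $\beta(s)=1$. So $s$ is a rising input of $v_j$ with $s<v_i\le v_{j-1}$, contrary to the choice of $v_{j-1}$. Hence the path is unmixed. ∎

### A.2 Comparing interventions

The remaining proofs use three elementary facts. View an intervention as a map $V\to\{0,*,1\}$, where $*$ means free. Order these maps pointwise, with $0<*<1$.

**(F1)** *If $\sigma\le\tau$, then $\Phi[\sigma]\le\Phi[\tau]$.* Use induction along $<$. The inequality at $v$ is trivial if $\sigma(v)=0$ or $\tau(v)=1$. Otherwise $v$ is free in both, and its equation is monotone.

**(F2)** *Fixing free nodes to their values in $\Phi[\sigma]$ does not change $\Phi[\sigma]$.* The old solution also solves the new equations.

**(F3)** *If every node that $\sigma$ fixes to 1 has actual value 1, then $\Phi[\sigma]\le\Phi$.* If $P$ is the set of these nodes, then $\Phi[\sigma]\le\Phi[P\leftarrow1]=\Phi$ by (F1) and (F2).

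### A.3 Proof of Theorem 2

We apply (M) to the family of certified sets on which $\Phi=1$.

**If $\Phi=1$ on $C$ and $\pi$ certifies $C$, then $C$ is a weak cause.** First, for any path $\pi$,
$$\Phi[N\leftarrow0](r)=0\quad\text{whenever }N\supseteq D_\pi\cup\{v_0\}. \tag{2}$$
Indeed, by induction each $v_i$ is fixed to 0, or is an AND-gate with an input 0, or is an OR-gate with all inputs 0.

Take $W=D_\pi$, $w=0$ and $x'=0$. Positivity gives $\Phi(r)=1$, and (2) gives (a). Let $\beta=\Phi[C\leftarrow1,D_\pi\leftarrow0]$, so that $\beta\le\Phi$ by (F3). For all $W'$ and $Z'$ as in (b-u), facts (F1) and (F2) give
$$\Phi[C\leftarrow1,\,W'\leftarrow0,\,Z'\leftarrow\Phi]\;\ge\;\Phi[C\leftarrow1,\,D_\pi\leftarrow0,\,Z'\leftarrow\beta]\;=\;\beta.$$
As $\beta(r)=1$, this proves (b-u).

**Every weak cause $C$ contains a certified set on which $\Phi=1$.** Take $W,w,x'$ from Definition 2. For $N\subseteq V$, put
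$$f_N=\Phi[C\setminus N\leftarrow1,\;N\leftarrow0].$$
Let $N_0$ be the set of nodes fixed to 0 by $[C\leftarrow\Phi,W\leftarrow w]$. Then $f_{N_0}(r)=1$, by (b-u) with $W'=W\cap N_0$ and $Z'=\varnothing$. Choose a maximal $N\supseteq N_0$ with $f_N(r)=1$, and put $C'=C\setminus N$. Then:

- $\Phi=1$ on $C'$, so $f_N\le\Phi$ by (F3).
- $C'\neq\varnothing$. Otherwise $[N\leftarrow0]\le[C\leftarrow x',W\leftarrow w]$, and (a) and (F1) give $f_N(r)=0$.
- $f_N=1$ outside $N$, since by (F2) a further node of value 0 could be added to $N$.

Call an edge $s\to t$ *tight* if $s\notin N$, $t\notin N\cup C$, and either $t$ is an AND-gate or all other inputs of $t$ lie in $N$.

Every node $s\notin N$ other than $r$ has a tight outgoing edge. To see this, add $s$ to $N$. By maximality the value of $r$ changes, so there is a $<$-least node $t\ne s$ whose value changes. This $t$ is a free gate, and $s$ is its only input that changes. If $t$ is an OR-gate, its other inputs must have value 0, so they lie in $N$. Thus $s\to t$ is tight.

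Tight edges therefore lead from $C'$ to $r$. Let $\pi$ be a shortest path of tight edges starting in $C'$. It is positive because $f_N\le\Phi$. Tightness gives $D_\pi\subseteq N$, so $D_\pi\cap C'=\varnothing$, and by (F1),
$$\Phi[C'\leftarrow1,D_\pi\leftarrow0](r)\ge f_N(r)=1.$$

Finally, suppose that an OR-gate $v_i$ and an AND-gate $v_j$, with $i,j>0$, share an input $s$. Since $v_j$ is free and $f_N(v_j)=1$, we have $s\notin N$. Tightness at $v_i$ forces $s=v_{i-1}$, so $j>i$ by acyclicity. Then $v_{i-1}\to v_j$ is a tight edge that shortens $\pi$, a contradiction. Hence $\pi$ is unmixed and certifies $C'$. ∎

### A.4 Proof of Corollary 1

Assume (U). By (2) we have $v\notin D_\pi$, and then $\pi$ certifies $\{v\}$ by (F1). No path certifies the empty set, so $\{v\}$ is a cause by Theorem 2.

Conversely, let $C$ be a cause, certified by $\pi$. It suffices to show that $\Phi[D_\pi\leftarrow0](r)=1$. For then $\{v_0\}$ is a cause by the previous paragraph, and minimality gives $C=\{v_0\}$.

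If $C$ consists of BEs, they already have value 1 under $[D_\pi\leftarrow0]$. By (F2), $\Phi[D_\pi\leftarrow0](r)=\Phi[C\leftarrow1,D_\pi\leftarrow0](r)=1$.

If $T$ is tree-shaped, then $D_\pi$ is disjoint from $\pi$ and feeds only OR-gates $v_i$, each of which also has the input $v_{i-1}$ of actual value 1. So changing $\Phi$ to 0 on $D_\pi$, and nowhere else, solves the equations of $[D_\pi\leftarrow0]$. In this solution $r$ has value 1. ∎

### A.5 Proof of Theorem 3

We may assume $\Phi(r)=1$. We apply (M) to the family of sets $C$ with $\Phi=1$ on $C$ and $\Phi[C\leftarrow0](r)=0$. Each of them is a weak cause, with $W=\varnothing$ and $x'=0$.

Conversely, let $C$ be a weak cause, with $W$ and $x'$ as in Definition 2. Put $C'=\{c\in C\mid\Phi(c)=1\}$ and $\alpha=\Phi[C'\leftarrow0]$. By (F3) we have $\alpha\le\Phi$, so $\alpha$ vanishes on all of $C$. By (F2), (F1) and (a),
$$\alpha(r)=\Phi[C\leftarrow0,\,W\leftarrow\alpha](r)\le\Phi[C\leftarrow x',\,W\leftarrow\Phi](r)=0.$$
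Hence $C'\subseteq C$ belongs to the family. ∎
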